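\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\newtheorem*{note}{Note}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A\arabic{asm}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{The Price of Transferability:\\ Optimal Universal Perturbations for Convex Decision Regions}
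\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that have a convex decision region and fit the same data are known to share an adversarial direction, but the distance one must travel along it has not been controlled. We determine how large a transferable, input-independent perturbation must be. For data in $\R^d$ produced by a $1$-Lipschitz generative model, with any balanced labeling, we construct a random perturbation of norm $O(d^{1/3})$ that reduces every classifier with a convex decision region to chance. It depends only on the data, and it succeeds even against classifiers trained to resist it. For two-layer ReLU networks that compute an intersection of $L$ half-spaces, we show that the optimal norm, in the worst case over such data, is
$$\Theta\big(\min\{\sqrt L,\ (d\ln 2L)^{1/4},\ d^{1/3}\}\big).$$
At polynomial width, a known network can be fooled at norm $O(\sqrt{\ln d})$, so transferability has a polynomial price. At unbounded width, norm $d^{1/3}$ can be necessary even when the network is known.
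\end{abstract}

\section{Introduction}

An attacker often needs to know neither the input nor the model. One vector can change the predictions of a network on most images \citep{moosavi17a}, and attacks designed for one network frequently succeed on another \citep{szegedy13}. Experiments also suggest that transfer becomes harder as capacity grows \citep{madry18}.

\citet{charles18} gave a geometric explanation that makes no reference to training. If a classifier has a convex decision region and labels $x_-$ and $x_+$ correctly, then rays parallel to $x_+-x_-$ eventually leave that region. This covers linear classifiers and two-layer ReLU networks with nonnegative output weights. It also covers input-convex networks of any depth \citep{amos17}, which have since been used for certified robustness \citep{pfrommer23}. The argument does not say how long the ray stays inside. Charles et al.\ close by asking for norm constraints, and by asking how transfer depends on capacity.

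Known norm bounds address different situations. \citet{fawzi18} show that data from a smooth generative model admits short perturbations shared by two accurate classifiers, but these vary with the input. \citet{moosavi17b} and \citet{dohmatob22} obtain universal or low-dimensional attacks when the decision boundary is aligned with, or curved along, a common subspace. The latter also treat data that is uniform on a compact decision region. \citet{tramer17} analyze the difference of class means under an alignment condition. \citet{vardi22} and \citet{frei23} find transferable universal perturbations for the networks that gradient flow produces on nearly orthogonal points or clusters. To our knowledge, no earlier work determines the norm that convexity alone forces.

\paragraph{Our Contributions: }We answer both questions for convex decision regions, with matching upper and lower bounds. Section~\ref{sec:narrow} treats linear classifiers and narrow networks. Section~\ref{sec:wide} gives the main attack. It amplifies a few differences $x_+-x_-$ between \emph{nearby} points of opposite label, adds weak Gaussian noise, and rescales the sum by a random factor. In Section~\ref{sec:limits} we prove that the resulting norms are optimal for every dimension and width, and we compare them with the norms needed against a known target. All proofs are in Appendix~\ref{app}.

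\section{Overview}

\paragraph{Notation: }We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the ReLU function. The letter $C$ denotes absolute constants. The constants $c_\delta,C_\delta>0$ depend only on a tolerance $\delta\in(0,1/4)$, as do those hidden in asymptotic notation. Constants may change between occurrences.

Let $(X,Y)$ have distribution $\mD$ on $\R^d\times\{\pm1\}$. We assume throughout that $\PP(Y=1)=1/2$. For a Borel classifier $h$ and a vector $v$, let
$$\err(h,v)=\PP\big(h(X+v)\neq Y\big).$$
Let $\mC$ be the set of classifiers with at least one convex decision region. Let $\mR_L\subseteq\mC$ be the set of networks
$$h(x)=1\iff \sum_{j=1}^L\sigma(\ip{w_j}{x}-b_j)>0 .$$
This is the class $\mR$ of \citet{charles18} at width $L$. The region $h^{-1}(-1)$ is an intersection of at most $L$ half-spaces.

\begin{definition}
Let $V$ be a random vector independent of $(X,Y)$. Its \emph{size} is $(\EE\|V\|^2)^{1/2}$. We say that $V$ \emph{$\delta$-fools} a class $\mH$ if
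$$\EE_V\big|\err(h,V)-\tfrac12\big|\le\delta\qquad\text{for every }h\in\mH .$$
The \emph{transfer radius} $R_\delta(\mD,\mH)$ is the infimum of the sizes of such $V$.
\end{definition}

The vector $V$ is drawn once and added to all inputs. The classifier may depend on $\mD$ and on the law of $V$, but not on the draw. Error $1/2$ is the most that can be forced, since constant classifiers attain it.

We use two assumptions, with parameters $M\ge1$ and $\kappa,\Delta>0$.

\begin{asm}\label{A1}
The law of $X$ is a mixture of $M$ distributions. Each is the law of $g(Z)$ for some $\kappa$-Lipschitz map $g$ and a standard Gaussian vector $Z$ of any finite dimension.
\end{asm}

\begin{asm}\label{A2}
The two class-conditional distributions have a coupling $(X_-,X_+)$ with $\EE\|X_+-X_-\|^2\le\Delta^2$.
\end{asm}

We call $\mD$ \emph{smooth} if \ref{A1} holds with $M=\kappa=1$. This is the Lipschitz case of the model of \citet{fawzi18}. It includes the standard Gaussian and the uniform distribution on the unit cube, whose typical points have norm of order $\sqrt d$. A smooth distribution satisfies \ref{A2} with $\Delta=3$, whatever its labels are (Appendix~\ref{app:prelim}). Put
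$$T(d,L)=\min\big\{\sqrt L,\ (d\ln 2L)^{1/4},\ d^{1/3}\big\}.$$

\begin{theorem}\label{thm:main}
For all $d$ and $L$, with suprema over smooth distributions on $\R^d\times\{\pm 1\}$,
$$\sup_{\mD}R_\delta(\mD,\mR_L)=\Theta\big(T(d,L)\big),\qquad \sup_{\mD}R_\delta(\mD,\mC)=\Theta\big(d^{1/3}\big).$$
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:narrow} and~\ref{thm:wide}, and the lower bounds from Theorem~\ref{thm:lower}. The table adds the results of Section~\ref{sec:known}. Each entry is the worst-case norm of a universal perturbation on smooth data.

\begin{center}
\begin{tabular}{lcc}
\toprule
Class & Known target & Unknown target\\
\midrule
Linear classifiers & $\Theta(1)$ & $\Theta(1)$\\
$\mR_L$ with $d\le L\le d^{O(1)}$ & $O(\sqrt{\ln d})$ & $\Theta((d\ln d)^{1/4})$\\
All of $\mC$ & $\Theta(d^{1/3})$ & $\Theta(d^{1/3})$\\
Two-layer networks with signed outputs & $\Omega(\sqrt d)$ & $\Omega(\sqrt d)$\\
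\bottomrule
\end{tabular}
\end{center}

\section{Linear Classifiers and Narrow Networks}\label{sec:narrow}

Draw $(X_-,X_+)$ from the coupling in \ref{A2} and order the two points by a fair coin. Call the result $(X,X+W)$. Then $X$ has the law of the input and $\EE\|W\|^2\le\Delta^2$. We call $W$ a \emph{matched difference}. Couplings of the two classes have been used before to limit robustness to input-dependent attacks \citep{bhagoji19}.

If $h$ gives both points of a shifted pair the same label, then exactly one of them is misclassified. Hence $|\err(h,v)-\frac12|$ is at most half the probability that their labels differ. Since the order of the pair is random, for either decision region $K$ of $h$ we get
\begin{equation}\label{eq:exit}
\EE_V\big|\err(h,V)-\tfrac12\big|\ \le\ \PP\big(X+V\in K,\ X+V+W\notin K\big),
\end{equation}
where $V$ is independent of the pair. All our transferable attacks work by making the right side small. The simplest one needs no generative model.

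\begin{theorem}\label{thm:narrow}
Assume \ref{A2}, and let $V$ be a centered Gaussian vector with covariance $L\delta^{-2}\,\EE[WW^T]$. Then $V$ has size at most $\Delta\sqrt L/\delta$. It $\delta$-fools all $h\in\mC$ that depend on the input through at most $L$ linear forms.
\end{theorem}

For linear classifiers the size is $O(\Delta)$ in every dimension. Once $L\ge d$, this bound is no better than that of isotropic noise.

\section{Wide ReLU Networks and General Convex Regions}\label{sec:wide}

Let $W_1,\dots,W_k$ be matched differences, let $G$ be standard Gaussian in $\R^d$, let $\xi_1,\dots,\xi_k$ be standard normal, and let $S$ be uniform on $[1,2]$. Take all of these independent, and define
\begin{equation}\label{eq:attack}
V=\sqrt S\,\Big(\varepsilon G+t\sum_{i=1}^k\xi_iW_i\Big).
\end{equation}

\begin{theorem}\label{thm:wide}
Assume \ref{A1} and \ref{A2}. In each case below there are $\varepsilon,t>0$ and $k\le CM\delta^{-1}\ln(1/\delta)$ for which the perturbation \eqref{eq:attack} has the stated properties.
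\begin{enumerate}
\item $V$ $\delta$-fools $\mC$ and has size at most
$C_\delta\big(\Delta\sqrt M+(\kappa^2\Delta\, d\sqrt M)^{1/3}\big)$.
\item $V$ $\delta$-fools $\mR_L$ and has size at most
$C_\delta\big(\Delta\sqrt{M\ln 2L}+(\kappa^2\Delta^2 d\,M\ln 2L)^{1/4}\big)$.
\end{enumerate}
\end{theorem}

The number of pairs used depends on neither $d$ nor $L$. For smooth data the first bound is $O(d^{1/3})$. The second is $O((d\ln 2L)^{1/4})$ when $\ln 2L\le d$, and for larger $L$ the first bound is the better one.

The analytic part of the proof shows that noise of random variance keeps the data away from the boundary of any convex set. The clearance from a face grows with the distance of that face from the mean.

\begin{lemma}\label{lem:layer}
Let $g$ be $\lambda$-Lipschitz with $\EE g(Z)=0$. Put $A=\lambda^2+2$ and $U=g(Z)+\sqrt S\,G$, with $Z,S,G$ independent. Let $K=\{x:\ip{n_j}{x}\le b_j\text{ for all }j\}$ be nonempty, where the $n_j$ are countably many unit vectors. Suppose that either
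\begin{enumerate}
\item $\rho=A/\delta$, or
\item there are at most $L$ constraints and $\rho=\sqrt{8A\ln(L/\delta)}$.
\end{enumerate}
Then
$$\PP\Big(U\in K\ \text{ and }\ b_j-\ip{n_j}{U}<\delta\max\{1,b_j/\rho\}\text{ for some }j\Big)\le C\delta .$$
\end{lemma}

The bound is free of the dimension, and the randomness of $S$ is needed for this. At a fixed variance, the Gaussian surface area of a convex set can be as large as order $d^{1/4}$ \citep{ball93,nazarov03}. Treating near and far faces separately follows \citet{nazarov03}. Signed distance functions and integration by parts are also used to study Gaussian boundary layers in \citet{intrinsic26}.

The rest of the proof is combinatorial. By Lemma~\ref{lem:layer}, a matched pair is unlikely to be split unless some face is very sensitive to its difference $W$. That difference is exchangeable with $W_1,\dots,W_k$. So, with high probability, if $W$ has such a face then many of the $W_i$ have one too. In that case the amplified $W_i$ have already pushed the input out of $K$, and the event in \eqref{eq:exit} fails.

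The exponents can be read off from the lemma. For smooth data we apply it with $\lambda=1/\varepsilon$, and we need $t$ of order $\rho$. The size is then of order $\varepsilon\sqrt d+\varepsilon^{-2}$ in the first case and $\varepsilon\sqrt d+\varepsilon^{-1}\sqrt{\ln 2L}$ in the second.

Two applications of Markov's inequality turn the random perturbation into a fixed one for any training procedure.

\begin{cor}
Let $\mD$ be smooth, and let $h$ be a random element of $\mC$, such as the output of any learning algorithm on a random sample. There is a fixed vector $v$ with $\|v\|\le C_\delta d^{1/3}$ and $\EE_h|\err(h,v)-\frac12|\le2\delta$. If $h\in\mR_L$ almost surely, then $\|v\|\le C_\delta T(d,L)$ suffices.
\end{cor}

\begin{note}
No fixed vector works for all accurate classifiers. Label standard Gaussian data by whether $\|X\|$ exceeds its median. Given $v$, apply the same threshold to the norm of the projection onto $v^\perp$. This classifier lies in $\mC$, ignores $v$, and has error tending to $0$ as $d\to\infty$.
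\end{note}

\section{Limits of Transferability}\label{sec:limits}

\subsection{Unknown Targets}

The next theorem shows that all three regimes of $T(d,L)$ occur.

\begin{theorem}\label{thm:lower}
For all $d$ and $L$ there are a smooth distribution and networks $h_1,\dots,h_B\in\mR_L$, each with $\err(h_\ell,0)\le\delta$, such that every $V$ of size at most $c_\delta T(d,L)$ satisfies
$$\frac1B\sum_{\ell=1}^B\EE_V\err(h_\ell,V)\le\delta .$$
\end{theorem}

The construction writes the label into $B$ orthogonal blocks, each with margin $B^{-1/2}$. The network $h_\ell$ reads only block $\ell$, using a random polytope of the type introduced by \citet{nazarov03}. An attacker who does not know $\ell$ must pay for a constant fraction of the blocks.

This quantifies the asymmetry observed by \citet{charles18}. The classes $\mR_L$ are nested, so an attack on a wide class also fools every narrower one. In the other direction, size $O(1)$ fools all linear classifiers, while every perturbation of size $o(T(d,L))$ leaves most of the networks above accurate. This persists on linearly separable data, since one can append the latent coordinate $Z_0$ of Appendix~\ref{app:lower} to the input.

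\subsection{Known Targets}\label{sec:known}

A known network of moderate width is much cheaper to attack.

\begin{prop}\label{prop:white}
If $\mD$ is smooth and $h\in\mR_L$, there is a vector $v$ with $\|v\|\le2\sqrt{2\ln(L/\delta)}$ and $|\err(h,v)-\frac12|\le\delta$.
\end{prop}

For $L=d$, not knowing the target therefore costs a factor of order at least $(d/\ln d)^{1/4}$ on the data of Theorem~\ref{thm:lower}. At unbounded width, knowing the target does not change the worst-case order.

\begin{theorem}\label{thm:single}
For every $d$ there are a smooth distribution, a width $L$ and one network $h\in\mR_L$ such that $\err(h,v)\le\delta$ whenever $\|v\|\le c_\delta d^{1/3}$.
\end{theorem}

Finally, an elementary example shows that convexity cannot be dropped.

\begin{prop}\label{prop:signed}
There are a smooth distribution and a two-layer ReLU classifier $h$ of width $O(d^{3/2})$, with output weights of both signs, such that $\err(h,v)\le\delta$ whenever $\|v\|\le c_\delta\sqrt d$.
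\end{prop}

\section{Conclusion}

Differences of oppositely labeled points give transferable perturbations of optimal norm, provided that the points are matched and a little noise is added. The required norm grows with width in three regimes and stops growing at $d^{1/3}$.

Several questions remain. Our lower bounds use specially constructed generators, and we do not know the optimal exponent for convex regions under the standard Gaussian itself. We have not optimized the dependence on $\delta$. The attack also needs samples from a short coupling of the two populations, which nearest neighbors in a small training set need not provide. It would be useful to know when such pairs can be found efficiently.

\appendix
\section{Proof of Results}\label{app}

\subsection{Preliminaries}\label{app:prelim}

Let $Z$ be a standard Gaussian vector with law $\gamma$. We use the following known facts.

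\begin{itemize}
\item \emph{Concentration.} If $f$ is real-valued and $\lambda$-Lipschitz, then $f(Z)-\EE f(Z)$ is subgaussian with variance proxy $\lambda^2$. That is, its moment generating function is at most $e^{s^2\lambda^2/2}$.
\item \emph{Covariance identity} \citep{bobkov01}. For Lipschitz $f_1,f_2$,
$$\mathrm{Cov}\big(f_1(Z),f_2(Z)\big)=\EE\ip{\nabla f_1(Z)}{\nabla f_2(\tilde Z)} .$$
Here $\tilde Z=\alpha Z+\sqrt{1-\alpha^2}Z'$, where $Z'$ is an independent copy of $Z$ and $\alpha$ is independent and uniform on $[0,1]$.
\item \emph{Transportation} \citep{talagrand96}. The quadratic Wasserstein distance between a probability measure $\nu$ and $\gamma$ is at most $\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$.
\item \emph{Kirszbraun's theorem.} A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
\end{itemize}

Suppose that $\mD$ is smooth with generator $g$. Each class-conditional law has a density $p_\pm\le2$ with respect to the law of $X$. It is therefore the image under $g$ of $(p_\pm\circ g)\gamma$, which has relative entropy at most $\ln2$. By the transportation and triangle inequalities, \ref{A2} holds with $\Delta=2\sqrt{2\ln2}<3$.

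\subsection{Proof of Theorem \ref{thm:narrow}}

\begin{proof}
The size bound is immediate. Write the convex region as $\{x:Px\in K'\}$ with $P\in\R^{L\times d}$ and $K'$ convex. Let $t=\sqrt L/\delta$ and $\Sigma=\EE[PW(PW)^T]$.

Condition on $(X,W)$. Almost surely $w=PW$ lies in the range of $\Sigma$. Put $\omega^2=w^T\Sigma^+w$, where $\Sigma^+$ is the pseudoinverse. If $w=0$, the event in \eqref{eq:exit} is empty. Otherwise $PV=(tN/\omega)w+V'$, with $N$ standard normal and independent of $V'$.

Given $V'$, the values of $N$ for which $P(X+V)\in K'$ form an interval. Adding $w$ amounts to increasing $N$ by $\omega/t$. The event in \eqref{eq:exit} thus confines $N$ to an interval of length $\omega/t$, and has conditional probability at most $\omega/t$. Since $\EE\omega^2=\operatorname{rank}\Sigma\le L$, its probability is at most $\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:layer}}

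\begin{proof}
Let $U_s=g(Z)+\sqrt s\,G$. Let $f$ be smooth and bounded, with bounded first and second derivatives. Integrating the heat equation over $s\in[1,2]$ gives
\begin{equation}\label{eq:heat}
\EE\tr\nabla^2f(U)=2\big(\EE f(U_2)-\EE f(U_1)\big)\le2(\sup f-\inf f).
\end{equation}
We split the constraints into two groups, and ignore a group if it is empty. A \emph{mollification} of a convex Lipschitz function is its convolution with a smooth probability density of small support. It is convex, has no larger Lipschitz constant, and has bounded second derivatives.

\paragraph{Constraints with $b_j\le\rho$.}
Let $F(x)=\sup_{j:b_j\le\rho}(\ip{n_j}{x}-b_j)$. Since $K$ is nonempty, $F$ is finite, convex and $1$-Lipschitz. At any point, a limit of normals along a maximizing sequence is a subgradient of norm one. Hence $\|\nabla F\|=1$ almost everywhere. For this group, the event in the lemma implies $-\delta\le F(U)\le0$.

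Choose a smooth nondecreasing $\theta:\R\to[0,C\delta]$, with compactly supported derivative, such that
$$\theta''\ge\mathbf 1_{[-\delta,0]}-C\delta .$$
To do so, let $\theta'$ increase from $0$ to at most $3\delta$ on $[-2\delta,\delta]$, with slope $1$ on $[-\delta,0]$, and return to $0$ on $[\delta,1+\delta]$ with slope at least $-6\delta$. For a mollification $\tilde F$ of $F$, convexity gives
$$\tr\nabla^2(\theta\circ\tilde F)\ge\theta''(\tilde F)\|\nabla\tilde F\|^2 .$$
Apply \eqref{eq:heat} and shrink the mollifier. The gradients converge almost everywhere and $U$ has a density, so dominated convergence gives $\EE\,\theta''(F(U))\le C\delta$. Therefore $\PP(-\delta\le F(U)\le0)\le C\delta$.

\paragraph{Constraints with $b_j>\rho$.}
Let $\psi(x)=\sup_{j:b_j>\rho}\ip{n_j}{x}/b_j$. This function is convex and $(1/\rho)$-Lipschitz, and $\psi(0)=0$. For this group, the event in the lemma implies $1-\delta/\rho\le\psi(U)\le1$. Given $S$, the vector $U=\Phi(Z,G)$ has mean zero and $\Phi$ is $\sqrt A$-Lipschitz.

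In case 2, the event forces $\ip{n_j}{U}\ge\rho/2$ for some $j$. By concentration this has probability at most $Le^{-\rho^2/(8A)}=\delta$.

In case 1 we have $\rho\ge8$. Choose a smooth $\beta:\R\to[0,1]$ that equals $1$ on $[1-1/\rho,1]$, is supported in $[1-2/\rho,1+1/\rho]$, and has $|\beta'|\le2\rho$. Let $\tilde\psi$ be a mollification with $|\tilde\psi-\psi|\le1/8$. Then $|\beta'(\tilde\psi)|\,\|\nabla\tilde\psi\|^2\le2/\rho$. An antiderivative of $\beta$ has oscillation at most $3/\rho$. Applying \eqref{eq:heat} to its composition with $\tilde\psi$ gives
\begin{equation}\label{eq:curv}
\EE\big[\beta(\tilde\psi(U))\tr\nabla^2\tilde\psi(U)\big]\le8/\rho .
\end{equation}

Consider the vector field $H=\beta(\tilde\psi)\nabla\tilde\psi$. Given $S$, apply the covariance identity to $H_i\circ\Phi$ and $\Phi_i$, and sum over $i$. This yields
$$\EE\ip{U}{H(U)}=\EE\tr\big(DH(U)\,\Theta\big),$$
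where $\Theta$ is the product of the Jacobian of $\Phi$ at one point and its transpose at another. In particular $\|\Theta\|_{\rm op}\le A$. We have
$$DH=\beta(\tilde\psi)\nabla^2\tilde\psi+\beta'(\tilde\psi)\nabla\tilde\psi\nabla\tilde\psi^T ,$$
and $|\tr(Q\Theta)|\le A\tr Q$ for every positive semidefinite $Q$. So \eqref{eq:curv} gives
$$\EE\ip{U}{H(U)}\le A(8/\rho+2/\rho)=10\delta .$$

Wherever $\beta(\tilde\psi(x))>0$, convexity gives $\ip{x}{\nabla\tilde\psi(x)}\ge\tilde\psi(x)-\tilde\psi(0)\ge1/2$. Hence $\EE\beta(\tilde\psi(U))\le20\delta$. Shrinking the mollifier, we conclude that $\PP(1-1/\rho\le\psi(U)\le1)\le20\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wide}}

\begin{proof}
We bound the right side of \eqref{eq:exit} by $C\delta$. Replacing $\delta$ by $\delta/C$ then gives the theorem. Let $A=\kappa^2/\varepsilon^2+2$, and take $\rho$ from the corresponding case of Lemma~\ref{lem:layer}. Set
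$$t=2\rho/\delta,\qquad J=\lceil7\ln(1/\delta)\rceil,\qquad k=\lceil MJ/\delta\rceil .$$

Both $X+V$ and $X+V+W$ have densities, and the boundary of a convex set is Lebesgue null. We may therefore assume that $K$ is closed, nonempty and not all of $\R^d$. Write $K=\{x:\ip{n_j}{x}\le b_j\text{ for all }j\}$ with countably many unit normals, and with at most $L$ in case 2.

Let $\iota\in\{1,\dots,M\}$ be the mixture component of $X$, sampled from its conditional law given $X$. Let $m_\iota$ be the mean of that component, and put $b_{j,\iota}=b_j-\ip{n_j}{m_\iota}$. Write $W_0=W$. Then $W_0,\dots,W_k$ are i.i.d., and $(X,\iota,W_0)$ is independent of all the variables in \eqref{eq:attack}.

Let $I_0=\{0,\dots,k\}$ and $I_1=\{1,\dots,k\}$. For $I\subseteq I_0$ define $s_{j,I}>0$ by
$$s_{j,I}^2=\varepsilon^2+t^2\sum_{i\in I}\ip{n_j}{W_i}^2 .$$
Call an index $i\in I$ \emph{exposed for $(\iota,I)$} if some constraint $j$ satisfies
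\begin{equation}\label{eq:exposed}
\ip{n_j}{W_i}\ \ge\ \delta\max\big\{s_{j,I\setminus\{i\}},\ b_{j,\iota}/\rho\big\}.
\end{equation}
An exposed index stays exposed when other indices are removed from $I$.

\paragraph{Step 1: an exit exposes the index $0$.}
Condition on $\iota$ and $W_1,\dots,W_k$, but not on $W_0$. Let $\Gamma=\varepsilon^2I_d+t^2\sum_{i\in I_1}W_iW_i^T$. The vector $\Gamma^{-1/2}(X+V-m_\iota)$ has the form required by Lemma~\ref{lem:layer}, with $\lambda=\kappa/\varepsilon$. In these coordinates, constraint $j$ has unit normal $\Gamma^{1/2}n_j/s_{j,I_1}$ and offset $b_{j,\iota}/s_{j,I_1}$. So, outside an event of probability $C\delta$, the condition $X+V\in K$ implies
$$b_j-\ip{n_j}{X+V}\ \ge\ \delta\max\{s_{j,I_1},\ b_{j,\iota}/\rho\}\qquad\text{for all }j .$$
If moreover $X+V+W_0\notin K$, then $\ip{n_j}{W_0}$ exceeds the left side for some $j$. Thus $0$ is exposed for $(\iota,I_0)$.

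\paragraph{Step 2: other indices are then exposed.}
Fix a deterministic component $\iota_0$. The set of indices exposed for $(\iota_0,I_0)$ is a function of $W_0,\dots,W_k$ that commutes with permutations of the indices. By exchangeability, the probability that it contains $0$ and has at most $J$ elements is at most $J/(k+1)$.

Now take a union bound over $\iota_0$. Outside a further event of probability $MJ/(k+1)\le\delta$, if $0$ is exposed for $(\iota,I_0)$, then the event
$$\mathcal E=\{\text{at least $J$ indices are exposed for }(\iota,I_1)\}$$
occurs. It remains to bound $\PP(\mathcal E,\ X+V\in K)$.

\paragraph{Step 3: many exposed indices push the input out of $K$.}
The event $\mathcal E$ is determined by $\iota$ and $W_1,\dots,W_k$. Condition on values for which it holds, and select $J$ exposed indices. For a selected $i$, let $j$ be a constraint satisfying \eqref{eq:exposed} with $I=I_1$, and put $w_i=\ip{n_j}{W_i}>0$. Write
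$$\ip{n_j}{X+V-m_\iota}=\sqrt S\,t\,\xi_iw_i+R_i .$$
Given $S$, the remainder $R_i$ is centered and subgaussian, with variance proxy at most
$$\kappa^2+2s_{j,I_1\setminus\{i\}}^2\ \le\ A\,s_{j,I_1\setminus\{i\}}^2\ \le\ Aw_i^2/\delta^2 .$$
Hence $\PP(R_i\le-\rho w_i/\delta)\le e^{-\rho^2/(2A)}\le\delta^2$ for either choice of $\rho$. If $\xi_i\ge1$ and $R_i>-\rho w_i/\delta$, then
$$\ip{n_j}{X+V-m_\iota}>\rho w_i/\delta\ge b_{j,\iota},$$
so $X+V\notin K$. The $\xi_i$ are independent and $\PP(\xi_i<1)<0.85$. The conditional probability that $X+V\in K$ is therefore at most $0.85^J+J\delta^2\le C\delta$. Together, the three steps bound \eqref{eq:exit} by $C\delta$ for every $\varepsilon>0$.

\paragraph{Step 4: the size.}
We have $\EE\|V\|^2\le2(\varepsilon^2d+t^2k\Delta^2)$. In case 1 this is at most
$$C_\delta\big(\varepsilon^2d+M\Delta^2(1+\kappa^4/\varepsilon^4)\big),$$
and we choose $\varepsilon^6=M\Delta^2\kappa^4/d$. In case 2 it is at most
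$$C_\delta\big(\varepsilon^2d+M\Delta^2(1+\kappa^2/\varepsilon^2)\ln2L\big),$$
and we choose $\varepsilon^4=M\Delta^2\kappa^2\ln(2L)/d$. These choices give the stated sizes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Define $r$ by $\PP(N>r)=1/L$ for a standard normal $N$. For large $L$ we have $\ln L\le r^2\le2\ln L$, and the normal density at $r$ lies between $r/L$ and $2r/L$. By log-concavity of the normal tail,
\begin{equation}\label{eq:tail}
\PP(N\ge r-w)\le e^{2rw}/L\qquad(w\ge0).
\end{equation}
Write $\Lambda_m=\ln(eL/m)$ for $1\le m\le L$.

\begin{lemma}\label{lem:frame}
There are $a\ge1$ and $L_0$, depending only on $\delta$, such that for $L\ge L_0$ and $D\ge r^4$ there exist unit vectors $u_1,\dots,u_L\in\R^D$ with the following properties.
\begin{enumerate}
\item For all $v$ and $m$, the $m$-th largest of the numbers $|\ip{u_j}{v}|$ is at most $C_0\|v\|(m^{-1/2}+\sqrt{\Lambda_m/D})$, where $C_0$ is an absolute constant.
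\item Let $\Omega$ be the set of $z$ for which the largest of the numbers $\ip{u_j}{z}$ lies in $[r-a/r,r+a/r]$ and exceeds the second largest by at least $1/(ar)$. Then $\gamma(\Omega)\ge1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $u_j$ independently and uniformly from the sphere, so that $\EE e^{\ip{u_j}{w}}\le e^{\|w\|^2/(2D)}$. Using a $\frac12$-net of size $5^D$, a fixed signed sum of $m$ of them has norm above $2x$ with probability at most $5^De^{-Dx^2/(2m)}$. Take $x^2=2m\ln5+10m^2\Lambda_m/D$. There are at most $(2eL/m)^m$ such sums, so the total failure probability is at most $\sum_{m\ge1}(2e^{-4})^m<0.1$. When no failure occurs, if $m$ of the numbers $|\ip{u_j}{v}|$ are at least $p$, then $mp\le2x\|v\|$. This is property 1.

With probability at least $1-\delta/4$, a Gaussian $z$ satisfies $|\|z\|-\sqrt D|\le C_\delta$. Fix such a $z$. The variables $\ip{u_j}{z}$ are i.i.d., with density proportional to $(1-x^2/\|z\|^2)_+^{(D-3)/2}$ and normalizing constant of order one. On $[r-1,r+1]$ the logarithm of this expression is
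$$-x^2/2+O(r^2/\sqrt D+r^4/D)=-x^2/2+O(1).$$
Also $\PP(\ip{u_j}{z}>r+1)\le e^{-D(r+1)^2/(2\|z\|^2)}=o(1/L)$ as $L\to\infty$, uniformly in $D\ge r^4$.

Thus on $[-r,r]$, each of the $L$ points $r(\ip{u_j}{z}-r)$ has density within constant factors of $e^{-x}/L$. For fixed $a_0\ge1\ge a_1>0$ and large $L$, it follows that:
\begin{itemize}
\item some point exceeds $a_0$ with probability at most $C_\delta e^{-a_0}+o(1)$;
\item no point exceeds $-a_0$ with probability at most $\exp(-c_\delta e^{a_0})$;
\item two points in $[-a_0-1,a_0]$ are within distance $a_1$ with probability at most $C_\delta e^{2a_0}a_1$.
\end{itemize}
Choose $a_0$, then $a_1$, then $L_0$, so that these sum to at most $\delta/4$. With $a=\max\{a_0,1/a_1\}$ we get $\EE\gamma(\Omega^c)\le\delta/2$. Property 2 then holds with probability at least $1/2$, so some choice of the $u_j$ has both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
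It suffices to obtain error $4\delta$ with a $C_\delta$-Lipschitz generator, since we can then rescale the data and $\delta$. If $d$ or $L$ is below a constant depending on $\delta$, then $T(d,L)\le C_\delta$. In that case take $X$ standard Gaussian, $Y=\sgn X_1$ and $h_1(x)=\sgn x_1$, for which $\err(h_1,v)\le\|v\|$.

Otherwise, replace $L$ by $\min\{L,\lfloor\exp(d^{1/3}/4)\rfloor\}$. This changes $T(d,L)$ by at most a constant factor and ensures $2r^3\le\sqrt d$. Set
$$B=\lfloor\sqrt d/r\rfloor,\qquad D=\lfloor r\sqrt d\rfloor,\qquad\eta=B^{-1/2}.$$
Then $BD\le d$, $D\ge r^4$, $\eta\le1/r$ and $r\le\eta\sqrt{2D}$. Take the $u_j$ and $\Omega$ from Lemma~\ref{lem:frame}.

\paragraph{The data.}
For $z\in\Omega$, let $j(z)$ maximize $\ip{u_j}{z}$ and let $\mu(z)$ be the maximum. Put $b=r+(a+1)/r$. For $|\zeta|\le\eta$ define
$$\phi(z,\zeta)=z+\big(b+\zeta-\mu(z)\big)u_{j(z)} .$$
The coefficient of $u_{j(z)}$ lies in $[0,(2a+2)/r]$.

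We claim that $\phi$ is $C_\delta$-Lipschitz. On the set where $j(z)=j$, it projects $z$ onto the hyperplane $\{x:\ip{u_j}{x}=b+\zeta\}$, so it is $1$-Lipschitz in $(z,\zeta)$. If $j(z)\neq j(z')$, then $\ip{u_{j(z)}-u_{j(z')}}{z-z'}\ge2/(ar)$, so $\|z-z'\|\ge1/(ar)$. In that case
$$\|\phi(z,\zeta)-\phi(z',\zeta')\|\le\|z-z'\|+(4a+4)/r\le(1+4a(a+1))\|z-z'\| .$$
This proves the claim. Extend $\phi$ to $\R^D\times\R$ by Kirszbraun's theorem.

Let $Z_0\in\R$ and $Z_1,\dots,Z_B\in\R^D$ be independent standard Gaussians, and let $\chi(s)=\max\{-1,\min\{1,s/\delta\}\}$. Define $Y=\sgn Z_0$. Let $X$ consist of the blocks
$$X^{(\ell)}=\phi\big(Z_\ell,\eta\chi(Z_0)\big),\qquad\ell=1,\dots,B,$$
padded with zeros. Because $B\eta^2=1$, this generator is $C_\delta$-Lipschitz. Let $h_\ell(x)=1$ if and only if $\sum_j\sigma(\ip{u_j}{x^{(\ell)}}-b)>0$.

\paragraph{One block.}
Fix $\ell$ and a vector $v$ with $\|v^{(\ell)}\|\le\tau$, where $\tau=c\min\{r,\eta\sqrt L\}$ and $c>0$ is chosen below. Put $p_j=|\ip{u_j}{v^{(\ell)}}|$, and reorder so that $p_1\ge\dots\ge p_L$.

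With probability at least $1-2\delta$ we have $Z_\ell\in\Omega$ and $\chi(Z_0)=Y$. On this event,
$$\ip{u_j}{X^{(\ell)}}\le b+Y\eta-\big(\mu(Z_\ell)-\ip{u_j}{Z_\ell}\big)\qquad\text{for all }j,$$
with equality for $j=j(Z_\ell)$. If $Y=1$, an error at $X+v$ requires $p_{j(Z_\ell)}\ge\eta$. If $Y=-1$, it requires $p_j>\eta+\mu(Z_\ell)-\ip{u_j}{Z_\ell}$ for some $j$. In both cases some $j$ satisfies $p_j\ge\eta$ and $\ip{u_j}{Z_\ell}\ge r-a/r-p_j$. By \eqref{eq:tail},
\begin{equation}\label{eq:block}
\err(h_\ell,v)\le2\delta+\frac{e^{2a}}{L}\sum_{m:\,p_m\ge\eta}e^{2rp_m}.
\end{equation}

We use property 1 twice. First, $\tau\le cr$, $r^2\le\sqrt D$ and $r^2/\sqrt m\le2\ln(L)/\sqrt m\le2\Lambda_m$. Hence $2rp_m\le6C_0c\Lambda_m$, and so $e^{2rp_m}\le\sqrt{eL/m}$ once $c\le1/(12C_0)$.

Second, $\tau\le c\eta\min\{\sqrt L,\sqrt{2D}\}$ and $\Lambda_m\le L/m$. Hence $p_m\le3C_0c\,\eta\sqrt{L/m}$, and only indices $m\le9C_0^2c^2L$ occur in \eqref{eq:block}.

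Summing over these indices, the last term of \eqref{eq:block} is at most $10C_0e^{2a}c$. We choose $c$, depending only on $\delta$, so that this is at most $\delta$. Then $\err(h_\ell,v)\le3\delta$. In particular this holds for $v=0$.

\paragraph{All blocks.}
Suppose that $\EE\|V\|^2\le\delta B\tau^2$. The blocks are orthogonal, so Markov's inequality gives $\frac1B\sum_\ell\PP(\|V^{(\ell)}\|>\tau)\le\delta$. The average error is then at most $4\delta$. Finally, $B\ge\sqrt d/(2r)$ and $r^2\ge\ln L$ give
$$\tau\sqrt B=c\min\{r\sqrt B,\sqrt L\}\ge c_\delta\,T(d,L).\qedhere$$
\end{proof}

\subsection{Proof of Proposition \ref{prop:white}}

\begin{proof}
We may assume that $h$ is not constant. Write $K=h^{-1}(-1)=\{x:\ip{n_j}{x-\EE X}\le b_j\text{ for all }j\}$ with at most $L$ unit normals. Let $q=\sqrt{2\ln(L/\delta)}$. If every $b_j\ge q$, concentration gives $\PP(X\notin K)\le\delta$, and we take $v=0$. If some $b_j<q$, we take $v=2qn_j$, and concentration gives $\PP(X+v\in K)\le\delta$. Either way, $h(X+v)$ equals a fixed label with probability at least $1-\delta$. The claim follows because the classes are balanced.
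\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

The data will be compressed rank-one matrices. The construction is suggested by the stability of an outlying eigenvalue in spiked matrix models \citep{bbp05}.

\begin{proof}
As before, we may assume that $d$ is large, and it suffices to obtain error $3\delta$ with a $C_\delta$-Lipschitz generator. Let $n=\lceil d^{2/3}\rceil$ and $r=\sqrt n$. There is a linear map $\mA:\R^{n\times n}\to\R^d$ such that
$$\tfrac12\|Q\|_F\le\|\mA Q\|\le2\|Q\|_F\quad\text{whenever }\operatorname{rank}Q\le2,\qquad\|\mA\|_{\rm op}\le3n/\sqrt d .$$
Indeed, take independent $N(0,1/d)$ entries. The first property holds with probability tending to one when $d\ge Cn$ \citep[Theorem 2.3]{candes11}. The second is the usual bound on the norm of a Gaussian matrix, since $n^2\ge d$.

\paragraph{The data.}
For unit vectors $p,q\in\R^n$ let $u(p,q)=\mA(pq^T)/\|\mA(pq^T)\|$. Let $Z_0\in\R$ and $Z_1,Z_2\in\R^n$ be independent standard Gaussians. Put $p_0=Z_1/\|Z_1\|$, $q_0=Z_2/\|Z_2\|$ and $u_0=u(p_0,q_0)$. Define $Y=\sgn Z_0$ and
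$$X=(r+\chi(Z_0))\,u_0\qquad\text{when }\|Z_1\|,\|Z_2\|\ge r/2 .$$
On this set $u_0$ is a $(C/r)$-Lipschitz function of $(Z_1,Z_2)$, so $X$ is $C_\delta$-Lipschitz. Extend it by Kirszbraun's theorem. For large $d$, we have $X=(r+Y)u_0$ with probability at least $1-2\delta$.

Let $\mathcal N$ be a finite $\frac1{4r}$-net inside the set of all $u(p,q)$. Let $h(x)=1$ if and only if $\sum_{u\in\mathcal N}\sigma(\ip{u}{x}-r)>0$.

\paragraph{Robustness.}
Fix $v$ with $\|v\|\le cr$, where $c\le10^{-3}$, and let $Q=\mA^*v$. Then $\|Q\|_{\rm op}\le2cr$ and $\|Q\|_F\le3cnr/\sqrt d$. Put
$$\alpha=|p_0^TQq_0|,\qquad\beta^2=\|Qq_0\|^2+\|Q^Tp_0\|^2 .$$
Since $p_0$ and $q_0$ are independent and uniform on the sphere,
$$\EE\alpha^2=\frac{\|Q\|_F^2}{n^2}\le9c^2,\qquad\frac{\EE\beta^2}{r}=\frac{2\|Q\|_F^2}{nr}\le\frac{18c^2n^{3/2}}{d}\le36c^2 .$$
For $c$ small in terms of $\delta$, with probability at least $1-\delta$ both $2\alpha$ and $100\beta^2/r$ are at most $1/4$. Assume this, and assume that $X=(r+Y)u_0$. We show that $h(X+v)=Y$.

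If $Y=1$, then $\ip{u_0}{X+v}\ge r+1-2\alpha\ge r+3/4$ and $\|X+v\|\le2r$. The nearest net point $u$ to $u_0$ therefore has $\ip{u}{X+v}>r$, as required.

Now let $Y=-1$ and consider any $u=u(p,q)$. Put $s_1=\ip{p}{p_0}$ and $s_2=\ip{q}{q_0}$. Replacing $(p,q)$ by $(-p,-q)$ if necessary, assume $s_1+s_2\ge0$. With $\omega^2=\|p-p_0\|^2+\|q-q_0\|^2$,
$$\|pq^T-p_0q_0^T\|_F^2=2-2s_1s_2\ge2-s_1-s_2=\omega^2/2 .$$
For unit vectors $x,x'$ in any Euclidean space and scalars $\lambda,\lambda'\ge\frac12$, we have $\|\lambda x-\lambda'x'\|\ge\frac12\|x-x'\|$. Applying this to $pq^T$ and $p_0q_0^T$, and then using the lower bound on $\mA$, we get $\|u-u_0\|^2\ge\omega^2/32$. Hence $\ip{u}{u_0}\le1-\omega^2/64$. Expanding $p^TQq$ around $(p_0,q_0)$ gives
$$\ip{u}{v}\le2|p^TQq|\le2\alpha+2\omega\beta+2cr\omega^2 .$$
For $r\ge10$ we conclude that
$$\ip{u}{X+v}\le r-1+2\alpha+2\omega\beta-\frac{r\omega^2}{100}\le r-1+2\alpha+\frac{100\beta^2}{r}<r .$$
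So $h(X+v)=-1$. Thus $\err(h,v)\le3\delta$ whenever $\|v\|\le cr$, and $r\ge d^{1/3}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:signed}}

\begin{proof}
Let $X$ be uniform on $[0,1]^d$. This is a $1$-Lipschitz image of a Gaussian, by applying the normal distribution function to each coordinate. Put
$$f(x)=\sum_{i=1}^d\big(\operatorname{dist}(x_i,\mathbb Z)-\tfrac14\big),\qquad Y=\sgn f(X).$$
Each summand of $f(X)$ is uniform on $[-\frac14,\frac14]$, and remains so after any shift of $X$. Hence $f(X)$ has a symmetric log-concave density with variance $d/48$, which implies $\PP(|f(X)|\le s)\le Cs/\sqrt d$.

Also, $f(X+v)-f(X)$ is a sum of independent centered terms, the $i$-th of which is bounded by $|v_i|$. By Chebyshev's inequality, the sign of $f$ changes with probability at most $Cs/\sqrt d+\|v\|^2/s^2$. Taking $s=\delta\sqrt d/(2C)$, this is at most $\delta$ for $\|v\|\le c_\delta\sqrt d$. Finally, on the box $[-\sqrt d,1+\sqrt d]^d$, the function $f$ is computed by a two-layer ReLU network with $O(d^{3/2})$ units.
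\end{proof}

\end{document}
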